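# The Price of the Label in Adversarially Robust Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust conformal prediction protects against an attacker who sees the true test label, although that label is often still unknown when the attack takes place. We determine how far the sets can be improved if the attacker sees only the features. Our benchmark is a given predictor that outputs at most $k$ labels and has miscoverage at most $\alpha$ under label-blind $\ell_p$ attacks of radius $R$. We consider distribution-free procedures that defend a radius $\delta<R$. In the worst case over the dimension, the finite label set and the data distribution, the smallest miscoverage level that allows bounded set size is of order $\min\{1,\alpha(1+k/T)\}$. Here $T=(R/\delta)^p$ for $1\le p\le2$, and $T=\max\{R/\delta,(R/\delta)^2/p\}$ for $p>2$. The lower bound holds even for procedures that only promise validity against label-blind attacks. The upper bound is attained, non-constructively, by threshold inflation with a new Lipschitz score and sets of at most $2k$ labels. In $\ell_2$ and for small $\alpha$, matching the benchmark up to constants therefore costs a factor of order $\sqrt k$ in radius. When $k$ exceeds a large multiple of $(R/\delta)^2$, we also show that randomized smoothing has the optimal exponential dependence on the dimension, up to a constant in the exponent.

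## 1 Introduction

A prediction set is useful only if it is both reliable and small. Conformal prediction (Vovk et al., 2005) provides reliability on clean data, and Gendler et al. (2022) extended it to adversarial inputs. Given $n$ labeled calibration points, their randomly smoothed conformal prediction (RSCP) method returns sets satisfying

$$\mathbb P\big[Y\in\hat C(\tilde X)\big]\ge1-\beta \tag{1}$$

for every data distribution and every perturbation with $\|\tilde X-X\|_2\le\delta$. The robust sets are larger than the ordinary ones, and much subsequent work has sought to shrink them.

The perturbation in (1) may depend on both $X$ and $Y$. Gendler et al. stress this point in their response to the ICLR reviewers, where they explain why an attack is more than a covariate shift. They give two examples, one attack that uses the label and one that does not. The two kinds of attacker can differ greatly in power. One who knows the label needs to remove only that label from the set. One who does not must remove a substantial part of the conditional distribution of $Y$. Since labels such as a future default or a pending diagnosis are unknown to everyone at test time, one may hope that much of the size of robust sets is avoidable.

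We measure this room for improvement against a benchmark with at most $k$ labels and miscoverage $\alpha$ under label-blind attacks of radius $R$. Write $r=R/\delta$ and

$$T_p(r)=\begin{cases}r^p,&1\le p\le2,\\ \max\{r,\;r^2/p\},&2<p\le\infty.\end{cases} \tag{2}$$

We make two contributions.

(i) **A lower bound for every distribution-free procedure.** For atomless features, distribution-free validity against label-blind attacks already implies validity against label-aware ones (Proposition 1). We use this to construct distributions on which every valid procedure must output a constant fraction of an arbitrarily large label set, unless $\beta\gtrsim\min\{1,\alpha(1+k/T_p(r))\}$ (Theorem 1).

(ii) **A matching upper bound.** For $r>1$, every predictor with at most $k$ labels can be converted into a Lipschitz score for which the calibration rule of Gendler et al. attains this level, up to a constant. With high probability the sets have at most $2k$ labels, in any dimension (Theorem 2 and Corollary 1).

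In $\ell_2$ we also give an explicit score for the regime $k\lesssim r^2$ (Theorem 3). In the opposite regime, we show that the dimension dependence of RSCP cannot be improved beyond a constant in the exponent (Theorem 4).

## 2 Conformal Prediction Under Two Attackers

Let $\mathcal Y$ be a set of $L<\infty$ labels. Equip $\mathbb R^d$ with the $\ell_p$ norm, and let $B(x,\rho)$ be the closed ball. A *procedure* maps $n$ i.i.d. calibration points from $P$, an input $x$, and internal randomness to a set $\hat C(x)\subseteq\mathcal Y$. The test pair $(X,Y)\sim P$ is independent of the calibration data.

A *label-aware attack* draws $\tilde X\in B(X,\delta)$ from a kernel that depends on $(X,Y)$. A *label-blind attack* sets $\tilde X=\psi(X)\in B(X,\delta)$ for a measurable map $\psi$. In both cases the attack is fixed before calibration. A procedure is *aware-valid* (respectively *blind-valid*) at level $\beta$ if (1) holds for every $P$ and every attack of that kind.

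**The benchmark.** Let $C:\mathbb R^d\to2^{\mathcal Y}$ be a fixed Borel predictor, such as the top $k$ labels of a trained model. For a distribution $\pi$ on $\mathcal Y$, define

$$h(x,\pi)=\max_{z\in B(x,R)}\pi\big(\mathcal Y\setminus C(z)\big),\qquad \mathrm{err}_R(C)=\mathbb E\,h(X,P_{Y|X}). \tag{3}$$

The integrand is universally measurable. Thus $\mathrm{err}_R(C)$ is the miscoverage caused by an attacker of radius $R$ who knows $C$, $P$ and $X$, but not $Y$. We call $C$ a *$(k,\alpha,R)$-benchmark* for $P$ if $|C(z)|\le k$ for all $z$ and $\mathrm{err}_R(C)\le\alpha$. Throughout, $r=R/\delta\ge1$.

**Threshold inflation.** Suppose a score satisfies $\tilde S(\tilde x,y)\le\tilde S(x,y)+M_\delta$ whenever $\|\tilde x-x\|\le\delta$. Let $Q$ be the $\lceil(n+1)(1-\beta)\rceil$th smallest calibration score, with $Q=\infty$ if this rank exceeds $n$. Gendler et al. (2022) define

$$\hat C(x)=\{y:\tilde S(x,y)\le Q+M_\delta\}. \tag{4}$$

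Exchangeability gives $\tilde S(X,Y)\le Q$ with probability at least $1-\beta$. On that event, $Y\in\hat C(\tilde x)$ for all $\tilde x\in B(X,\delta)$, so (4) is aware-valid for any such score. RSCP uses

$$\tilde S(x,y)=\Phi^{-1}\big(\mathbb E\,S(x+v,y)\big),\qquad v\sim\mathcal N(0,\sigma^2I_d), \tag{5}$$

for a base score $S\in[0,1]$. In $\ell_2$, this score has $M_\delta=\delta/\sigma$ (Salman et al., 2019, Lemma 2).

To bound the size of (4) we use the following fact. If $n\ge2/\beta$, then for any $s$,

$$\mathbb P[\tilde S(X,Y)>s]\le\beta/4\quad\Longrightarrow\quad\mathbb P[Q\le s]\ge1-e^{-n\beta/12}. \tag{6}$$

Indeed, $Q>s$ requires more than $\beta(n+1)-1\ge\beta n/2$ calibration scores to exceed $s$, and the Chernoff bound applies.

## 3 The Price of the Label

This section states our results. All proofs are in Supplementary Section S1.

### 3.1 A lower bound for all procedures

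We first show that weakening the requirement to blind-validity gains nothing when the features have no atoms.

**Proposition 1.** *If a procedure is blind-valid at level $\beta$, then it satisfies (1) under every label-aware attack, for every $P$ whose feature marginal is atomless.*

The reason is that no finite sample can rule out that $Y$ is a function of $X$, and in that case the two attackers coincide. The benchmark has to perform well only under the true $P$, so it can be far more efficient.

**Theorem 1.** *Fix $p\in[1,\infty]$, $r\ge1$, $\alpha\in(0,1)$, and integers $k\ge1$ and $m\ge2$. Set*

$$\beta_0=\min\Big\{1,\ \alpha\max\Big\{1,\frac{k}{400\,T_p(r)}\Big\}\Big\}.$$

*There are a dimension $d$ and a distribution $P$ with $L=km$ labels that has a $(k,\alpha,R)$-benchmark, such that for every $n$, every procedure that is blind-valid at level $\beta$ satisfies*

$$\mathbb E|\hat C(X)|\ge(\beta_0-\beta)L .$$

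*For $p\le2$, one can replace $400$ by $4$ and take $d=km+1$.*

The size here is measured on clean data, and the procedure may be designed with knowledge of $P$ and of the benchmark. When $\beta_0=1$, no procedure beats the rule that returns all labels with probability $1-\beta$ and none otherwise.

In the construction, $X$ encodes $k$ independent symbols and $Y$ names one of them at random. A label-aware attacker resamples exactly that symbol. A label-blind attacker can disturb only $O(T_p(r))$ of the $k$ symbols.

### 3.2 A Lipschitz score that attains the bound

The construction above is the worst possible, up to constants.

**Theorem 2.** *Fix $p\in[1,\infty]$, $r>1$ and $\varepsilon\in(0,1]$, and let $C$ satisfy $|C(z)|\le k$ for all $z$. There is a score $\tilde S\ge0$, $1$-Lipschitz in $x$ and not depending on $P$, such that*

*(a) $|\{y:\tilde S(x,y)\le\delta\}|\le(1+\varepsilon)k$ for every $x$;*

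*(b) for every $P$,*

$$\mathbb P[\tilde S(X,Y)>0]\le2^{26}\varepsilon^{-4}\Big(1+\frac k{T_p(r)}\Big)\mathrm{err}_R(C).$$

Combining this with (6) gives a conformal procedure.

**Corollary 1.** *Rule (4), with this score and $M_\delta=\delta$, is aware-valid at level $\beta$. Suppose that $C$ is a $(k,\alpha,R)$-benchmark for $P$, that $n\ge2/\beta$, and that*

$$\beta\ge2^{28}\varepsilon^{-4}\alpha\big(1+k/T_p(r)\big).$$

*Then, with probability at least $1-e^{-n\beta/12}$, we have $|\hat C(x)|\le(1+\varepsilon)k$ for all $x$.*

Theorem 1 and Corollary 1 together identify the smallest level at which the set size can be bounded independently of $d$ and $L$:

$$\beta\asymp\min\big\{1,\ \alpha\big(1+k/T_p(r)\big)\big\},$$

with universal constants. For small $\alpha$, a level of order $\alpha$ is thus attainable exactly when $r\gtrsim k^{1/p}$ for $p\le2$, and when $r\gtrsim\min\{k,\sqrt{pk}\}$ for $p>2$.

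To see why Theorem 2 holds, suppose that no good score exists. By duality, some label-aware attack then leaves the label spread over more than $k$ values. We alternate between applying this attack and sampling a clean point consistent with its result. This produces a reversible random walk that discards a new label at a constant fraction of its steps. A reversible walk in $\ell_p$ needs order $T_p(r)$ steps to travel a distance $R$. A label-blind attacker can therefore imitate that many steps with one perturbation, which removes probability mass of order $\min\{1,T_p(r)/k\}$ from $C$.

### 3.3 An explicit score in $\ell_2$

Theorem 2 is an existence result with a large constant. In $\ell_2$, the regime $k\lesssim r^2$ admits an explicit score with moderate constants.

Let $\Gamma\subseteq\mathbb R^d\times\{0,1\}^L$ be the closure of $\{(z,\mathbf 1_{C(z)}):z\in\mathbb R^d\}$. Fix $\eta\in(0,1/3)$. Over random pairs $(Z,A)$ supported on $\Gamma$, minimize the convex functional of their law

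$$F_x=\mathbb E\|Z-x\|_2^2+\|\mathbb EZ-x\|_2^2+\frac{\delta^2}{\eta^2}\|\mathbb EA\|_2^2. \tag{7}$$

Let $w(x)=\mathbb EA$ at a minimizer, and set $\tilde S(x,y)=1-w_y(x)$. Like (5), this score averages the base predictor over nearby points. The difference is that the averaging distribution is optimized separately at each $x$.

**Theorem 3.** *Let $p=2$ and let $C$ be any Borel predictor. The score above is well defined and has $M_\delta=\eta$. For every $x$ and every $P$,*

$$|\{y:\tilde S(x,y)\le3\eta\}|\le\frac{|C(x)|}{(1-3\eta)^2},\qquad \mathbb P[\tilde S(X,Y)>2\eta]\le\frac{\mathrm{err}_R(C)}\eta+\mathbb P\big[|C(X)|>\eta^3r^2\big].$$

Suppose the last bound is at most $\beta/4$ and $n\ge2/\beta$. Then, by (6), with probability at least $1-e^{-n\beta/12}$ the robust sets are at most $(1-3\eta)^{-2}$ times as large as $C(x)$ *at every input*. In particular, the average size is controlled on both clean and attacked data.

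### 3.4 Where randomized smoothing is optimal

When $k\gg r^2$ and $\beta$ is of order $\alpha$, Theorem 1 rules out dimension-free bounds. The next result gives the dependence on $d$.

**Theorem 4.** *Let $p=2$ and $\alpha\in(0,1/2]$.*

*(a) Let $C$ be a $(k,\alpha,R)$-benchmark. Run RSCP with exact expectations, base score $\mathbf 1\{y\notin C(x)\}$, $\sigma=R/(2\sqrt d)$, level $\beta\ge16\alpha$, and $n\ge2/\beta$. With probability at least $1-e^{-n\beta/12}$,*

$$|\hat C(x)|\le7k\,e^{4d/r^2}\quad\text{for all }x.$$

*(b) Let $\alpha\le\beta\le1/2$ and $b=\lceil128r^2\beta/\alpha\rceil$, and suppose $k\ge b$ and $d>b$. There is a distribution on $\mathbb R^d\times\mathcal Y$, for a suitable finite $\mathcal Y$, with a $(k,\alpha,R)$-benchmark, on which every procedure that is blind-valid at level $\beta$ satisfies*

$$\mathbb E|\hat C(X)|\ge\tfrac12\beta k\,2^{\lfloor(d-1)/b\rfloor}.$$

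Take $\beta\le1/2$ to be a large constant multiple of $\alpha$. For $k\le r^2$, sets of size $2k$ suffice in every dimension. Once $k$ exceeds a large multiple of $r^2$, the worst-case size grows as $k\exp(\Theta(d/r^2))$, up to a prefactor depending on $\beta$, and RSCP attains this growth.

## 4 Related Work

### 4.1 Robust conformal prediction

Successors of RSCP correct its Monte Carlo error and improve its scores (Yan et al., 2024). They also sharpen its certificate and reduce its sampling cost (Zargarbashi et al., 2024, 2025, 2026; Zargarbashi & Bojchevski, 2025), or replace smoothing by Lipschitz networks (Massena et al., 2025). Their guarantees are distribution-free and cover worst-case perturbations, so our lower bounds apply to their prediction sets. To our knowledge, neither a comparison with a label-blind benchmark nor bounds like Theorems 1 and 2 have appeared before.

The closest weakenings of the threat model are of two kinds. Ghosh et al. (2023) require robustness only to most random perturbations. Csillag et al. (2025) study alterations that depend on the features alone, but require simultaneous coverage over a family of them, which still lets the label select the alteration. Outside conformal prediction, restricting a perturbation's access to the outcome underlies causal-transport robust optimization (Yang et al., 2022).

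### 4.2 Techniques

Proposition 1 uses the sample–resample argument of distribution-free hardness results (Barber, 2020). Passing from a failed convex feasibility problem to a reversible chain is the strategy of Ball (1992) for Lipschitz extension. We use the Markov type estimates of Ball (1992) and Naor et al. (2006). The new step is Lemma S2, which turns such a chain into a label-blind attack. The stability argument behind (7) is a variant of the classical one for proximal maps (Minty, 1962). Theorem 2 also resembles results in coarse geometry that turn slowly varying maps into simplicial complexes into covers of bounded multiplicity (Cencelj et al., 2015), although our hypothesis holds only on average over labels.

## 5 A Numerical Example

We report no experiments, but Theorem 1 is informative at familiar scales. Take $p=2$, $R=\delta$, $k=40$, $m=25$ and $\alpha=\beta=0.1$, so that $L=1000$ and $d=1001$. A predictor with 40 labels has 90% coverage under every label-blind attack. Every distribution-free procedure with the same guarantee outputs at least 900 labels on average, on clean data and with any amount of calibration data.

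The attack used in the proof leaves the distribution of the test input unchanged. The example therefore also limits a suggestion in the supplement of Gendler et al. (2022): run an attack detector first, and use RSCP only when it fires. If such a pipeline is blind-valid, it too averages at least 900 labels.

## 6 Conclusions and Future Work

Against a label-blind attacker, the best sets can be arbitrarily smaller than those of any distribution-free procedure defending the same radius. We determined how much radius or coverage must be given up to close this gap, up to universal constants and in every $\ell_p$ norm. Threshold inflation with a suitable score is optimal for this purpose.

These results are worst-case and statistical. The score of Theorem 2 is non-constructive, and we know no efficient algorithm for (7) with a general neural network. Our lower bound for $p>2$ uses a very large dimension. Efficient scores, sharp constants, and an analogue of Theorem 4 for $p\ne2$ remain open.

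---

# Supplementary Material

## S1 Supplementary Proofs

### S1.1 The lower bound

*Proof of Proposition 1.* Draw $N$ i.i.d. triples $(X_i,Y_i,\tilde X_i)$ from $P$ and the given label-aware attack. Almost surely the $X_i$ are distinct. Conditionally on the triples, the map with $\psi(X_i)=\tilde X_i$ and $\psi(x)=x$ elsewhere is therefore a label-blind attack.

Draw $n+1$ independent uniform indices from $[N]$. Calibrate on the first $n$ and test on the attacked version of the last. Blind-validity for the empirical distribution of the pairs $(X_i,Y_i)$ gives coverage at least $1-\beta$.

The indices are distinct with probability at least $1-(n+1)^2/N$. Given that they are, the selected triples are i.i.d. from the original law. Hence the coverage under $P$ and the label-aware attack is at least $1-\beta-(n+1)^2/N$. Let $N\to\infty$. ∎

Both lower bounds follow from one construction. Let $D(w,w')$ denote Hamming distance on $[m]^b$.

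**Lemma S1.** *Let $\varphi:[m]^b\to\mathbb R^{d-1}$ be injective and satisfy*

*(i) $\|\varphi(w)-\varphi(w')\|\le\delta$ whenever $D(w,w')=1$;*

*(ii) $D(w,w')\le H$ whenever $\|\varphi(w)-\varphi(w')\|\le2R$.*

*For every integer $s\ge1$ and every $\beta_0\in(0,1]$, there is a distribution with $L=bms$ labels and a $(bs,\ \beta_0\min\{1,H/b\},\ R)$-benchmark, on which every procedure that is blind-valid at level $\beta$ has $\mathbb E|\hat C(X)|\ge(\beta_0-\beta)L$.*

*Proof.* Let $\mathcal Y=[b]\times[m]\times[s]$. Draw $W\in[m]^b$, $J\in[b]$, $I\in[s]$ and $Z\in[0,1]$ independently and uniformly. With probability $\beta_0$ (the *hard* component), set

$$X=(\varphi(W),Z),\qquad Y=(J,W_J,I).$$

Otherwise set $X=(0,Z+3R+1)$ and $Y=(1,1,1)$. The law of $X$ is atomless.

*The benchmark.* If the last coordinate of $z$ exceeds $R+1$, let $C(z)=\{(1,1,1)\}$. Otherwise, let $\varphi(\hat w)$ be a codeword nearest to the first $d-1$ coordinates of $z$, with a fixed tie-breaking rule, and set

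$$C(z)=\{(j,\hat w_j,i):j\in[b],\ i\in[s]\}.$$

A perturbation of radius $R$ cannot move either component across the threshold $R+1$, so the second component incurs no error. On the hard component, every $z\in B(X,R)$ gives $\|\varphi(\hat w)-\varphi(W)\|\le2R$, and hence $D(\hat w,W)\le H$. Since $J$ is uniform given $X$, the conditional miscoverage is at most $\min\{1,H/b\}$.

*The attack.* On the hard component, replace $W_J$ by a fresh uniform symbol to obtain $\tilde W$, and output $\tilde X=(\varphi(\tilde W),Z)$. Leave the other component unchanged. By (i), this is a label-aware attack of radius $\delta$.

Given any value of $(J,W_J,I)$, the word $\tilde W$ is uniform. Thus, on the hard component, $\tilde X$ has the same law as $X$ and is independent of $Y$, which is uniform on $\mathcal Y$. Proposition 1 now yields

$$\beta\ge\beta_0\Big(1-\frac{\mathbb E[\,|\hat C(X)|\mid\text{hard}]}L\Big)\ge\beta_0-\frac{\mathbb E|\hat C(X)|}L.\qquad∎$$

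*Proof of Theorem 1.* We apply Lemma S1 with $b=k$ and $s=1$. It suffices to find $\varphi$ with $H=4T_p(r)$ for $p\le2$, and with $H=400T_p(r)$ for $p>2$.

For $p\le2$, take $\varphi(w)=2^{-1/p}\delta\,(e_{w_1},\dots,e_{w_k})\in\mathbb R^{km}$, where the $e_i$ are the standard basis vectors of $\mathbb R^m$. Then $\|\varphi(w)-\varphi(w')\|=\delta D(w,w')^{1/p}$. So (i) holds, and (ii) holds with $H=4r^p\ge(2r)^p$.

For $p>2$, let $\xi_{j,a}$ be the coordinate functions on $\{\pm1\}^{k\times m}$ with the uniform measure. The corresponding $L_p$ space is isometric to $\ell_p$ of dimension $2^{km}$. Take

$$\varphi(w)=\frac\delta2\sum_j\xi_{j,w_j}.$$

Condition (i) is immediate. If $D(w,w')=D\ge1$, then $\varphi(w)-\varphi(w')$ is $\delta/2$ times a sum $G$ of $N=2D$ independent signs. We use the bound

$$\|G\|_p\ge\tfrac15\min\{D,\sqrt{pD}\}, \tag{S1}$$

a special case of known estimates (Hitczenko, 1993), and include a proof.

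For $p=\infty$ the bound is clear. Otherwise, split the signs into $g=\min\{N,\lfloor p\rfloor\}$ groups, each of size at least $N/(2g)$, with sums $G_1,\dots,G_g$. Hölder's inequality and $\mathbb EG_i^4\le3(\mathbb EG_i^2)^2$ give $\mathbb E|G_i|\ge\sqrt{N/(6g)}$. By symmetry, $(G_i)$ has the same law as $(\epsilon_i|G_i|)$ for independent signs $\epsilon_i$. These signs are all positive with probability $2^{-g}\ge2^{-p}$. Therefore

$$\|G\|_p\ge\tfrac12\sum_i\mathbb E|G_i|\ge\sqrt{gN/24}.$$

Since $gN\ge\min\{4D^2,pD\}$, this proves (S1).

Consequently, a distance of at most $2R$ forces $\min\{D,\sqrt{pD}\}\le20r$, and hence $D\le400T_p(r)$. ∎

### S1.2 The upper bound

A normed space has *Markov type $q$ with constant $M$* if, for every stationary reversible chain $(U_t)$ on a finite set, every map $x(\cdot)$ from its states into the space, and every $t\ge1$,

$$\mathbb E\|x(U_t)-x(U_0)\|^q\le M^q\,t\;\mathbb E\|x(U_1)-x(U_0)\|^q. \tag{S2}$$

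We use three facts:

- Every norm satisfies (S2) with $(q,M)=(1,1)$, by the triangle inequality.
- For $1<p\le2$, the space $\ell_p$ satisfies it with $(q,M)=(p,1)$ (Ball, 1992).
- For $2<p<\infty$, the space $\ell_p$ satisfies it with $(q,M)=(2,4\sqrt{p-1})$ (Naor et al., 2006).

Choose the applicable pair that maximizes $T_0=(r/(8M))^q$. In every case, $T_0\ge T_p(r)/1024$. Throughout this subsection, set

$$\eta=\frac\varepsilon4,\qquad K=\frac k{1-\eta},\qquad\gamma=\frac{\eta^3}{256}\min\Big\{1,\frac{T_0}k\Big\}.$$

The next lemma is the main step. It shows that a label-aware attack which spreads out the label can be imitated by a label-blind one.

**Lemma S2.** *Suppose $T_0\ge16/\eta$. Let $(U,Y,V)$ be finitely supported, with $V\in\mathbb R^d$, and let $x(U)\in\mathbb R^d$. Assume that $\|x(U)-V\|\le2\delta$ and $\mathbb P[Y=y\mid V]\le1/K$ for all $y$, almost surely. If $\pi_u$ is the law of $Y$ given $U=u$, then*

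$$\mathbb E\,h(x(U),\pi_U)\ge\gamma.$$

*Proof.* Write $\bar h$ for the left side. We may assume $\bar h\le\eta/8$, since $\gamma\le\eta/8$.

*Step 1: the walk.* Draw $U_0$ from the law of $U$. Given the past, draw $(Y_s,V_s)$ from the law of $(Y,V)$ given $U=U_s$. Then draw $U_{s+1}$ from the law of $U$ given $V=V_s$. Every triple $(U_s,Y_s,V_s)$ has the original law. The chain $(U_s)$ is stationary and reversible, because $U_s$ and $U_{s+1}$ are conditionally i.i.d. given $V_s$.

Put $X_s=x(U_s)$ and $\pi_s=\pi_{U_s}$. Call time $s$ *near* if $\|X_s-X_0\|\le R/2$. Each step has length at most $4\delta$, so (S2) and Markov's inequality give

$$\mathbb P[s\text{ is not near}]\le s/T_0. \tag{S3}$$

Given $V_j$, the label $Y_j$ is independent of all variables with index greater than $j$. Hence, for $i>j$,

$$\mathbb P[Y_j=Y_i]\le1/K,\qquad\mathbb P[Y_j\in C(X_i)]\le k/K=1-\eta. \tag{S4}$$

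*Step 2: many labels are discarded.* Set

$$t=\Big\lceil\frac\eta{16}\min\{T_0,k\}\Big\rceil,\qquad a=\frac{\eta t}{4k},\qquad\Pi_j=\sum_{s\le j,\ s\text{ near}}\pi_s .$$

Then $t\le\eta T_0/8$ and $(t-1)/K\le\eta/16$. Call $j\in\{0,\dots,t-1\}$ *good* if all of the following hold:

1. both $j$ and $t$ are near;
2. $Y_j\in C(X_0)$;
3. $\Pi_j(Y_j)>a$;
4. $Y_j\ne Y_i$ for all $j<i<t$;
5. $Y_j\notin C(X_t)$.

We bound the expected number of indices whose first failure is each of these conditions.

By (S3), condition 1 accounts for at most $t\cdot2t/T_0\le\eta t/4$.

For conditions 2 and 3, note that given the history up to $U_j$, the label $Y_j$ has law $\pi_j$. This history determines $C(X_0)$, $\Pi_j$, and whether $j$ is near. If $j$ is near, then $\pi_j(\mathcal Y\setminus C(X_0))\le h(X_j,\pi_j)$. So condition 2 accounts for at most $t\bar h\le\eta t/8$.

Condition 3 accounts for at most

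$$\mathbb E\sum_{y\in C(X_0)}\ \sum_{j<t,\ j\text{ near}}\pi_j(y)\,\mathbf 1\{\Pi_j(y)\le a\}\le ka=\eta t/4 .$$

Here each inner sum is at most $a$, because it adds increments of $\Pi_j(y)$ only while their running total is at most $a$.

By (S4), conditions 4 and 5 account for at most $\eta t/16$ and $(1-\eta)t$, respectively.

The number $N$ of good indices therefore satisfies

$$\mathbb EN\ge\eta t\Big(1-\frac14-\frac18-\frac14-\frac1{16}\Big)\ge\frac{\eta t}4 .$$

*Step 3: one perturbation misses all of them.* Suppose $N>0$. Then $t$ is near, so $X_t\in B(X_s,R)$ for every near $s$. The labels at good indices are distinct and lie outside $C(X_t)$. Each has $\Pi_{t-1}$-mass greater than $a$. Thus

$$\sum_{s<t}h(X_s,\pi_s)\ge\Pi_{t-1}\big(\mathcal Y\setminus C(X_t)\big)\ge aN .$$

The left side is also at least $aN$ when $N=0$. Taking expectations gives $t\bar h\ge a\eta t/4$, that is, $\bar h\ge\eta^2t/(16k)\ge\gamma$. ∎

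We next use duality to obtain a fractional predictor. A *scenario* is a tuple $u=(x,\pi,(v_y)_{y\in\mathcal Y})$, where $\pi$ is a distribution on $\mathcal Y$ and each $v_y\in B(x,2\delta)$.

**Lemma S3.** *Suppose $T_0\ge16/\eta$. There is a function $c:\mathbb R^d\times\mathcal Y\to[0,1]$ such that $\sum_yc(v,y)\le K$ for every $v$, and, in every scenario,*

$$\sum_y\pi(y)\big(1-c(v_y,y)\big)\le h(x,\pi)/\gamma. \tag{S5}$$

*Proof.* The functions satisfying the size constraint form a compact convex set in the product topology. Each constraint (S5) is closed, so it suffices to satisfy any finite family of them. Such a family involves only finitely many coordinates of $c$.

Suppose a finite family is infeasible. The minimax theorem then gives a random scenario $U$ from the family with the following property. If $Y\sim\pi_U$ and $V=v_Y$, then every $c$ obeying the size constraint satisfies

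$$\mathbb E[1-c(V,Y)]>\mathbb E\,h(x_U,\pi_U)/\gamma. \tag{S6}$$

Let $f_v(y)=\mathbb P[V=v,Y=y]$. Let $\theta_v$ be the $\lceil K\rceil$th largest value of $f_v$, with $\theta_v=0$ if $L<\lceil K\rceil$. The function $c(v,y)=\mathbf 1\{f_v(y)>\theta_v\}$ obeys the size constraint.

Now retain the outcome $(U,Y,V)$ with probability $\min\{1,\theta_V/f_V(Y)\}$. Let $E$ be the event that it is retained, and put $\zeta=\mathbb P[E]$. Every outcome with $c(V,Y)=0$ is retained. So (S6) gives

$$\zeta>\mathbb E\,h(x_U,\pi_U)/\gamma\ge0. \tag{S7}$$

Moreover,

$$\mathbb P[E,V=v,Y=y]=\min\{f_v(y),\theta_v\}\le\theta_v,\qquad\mathbb P[E,V=v]\ge K\theta_v .$$

Hence the law of $(U,Y,V)$ conditioned on $E$ satisfies the hypotheses of Lemma S2.

Let $\pi'_u$ be the law of $Y$ given $U=u$ and $E$. For every $y$, we have $\mathbb P[U=u]\,\pi_u(y)\ge\mathbb P[U=u,E]\,\pi'_u(y)$. The maximum in (3) is monotone and positively homogeneous in $\pi$. Therefore

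$$\mathbb E\,h(x_U,\pi_U)\ge\zeta\;\mathbb E\big[h(x_U,\pi'_U)\mid E\big]\ge\zeta\gamma,$$

which contradicts (S7). ∎

*Proof of Theorem 2.* We define sets $G_y\subseteq\mathbb R^d$ and use the score

$$\tilde S(x,y)=\min\{\mathrm{dist}(x,G_y),2\delta\},$$

where the distance to the empty set is infinite. This score is $1$-Lipschitz, and hence Borel, whether or not $G_y$ is measurable. It vanishes on $G_y$.

To prove (b), it suffices to show that for all $x$ and $\pi$,

$$\pi\{y:x\notin G_y\}\le\frac{h(x,\pi)}{\eta\gamma}. \tag{S8}$$

Indeed, we can then integrate over $X$ with $\pi=P_{Y|X}$ and use

$$\frac1{\eta\gamma}=2^{16}\varepsilon^{-4}\max\Big\{1,\frac k{T_0}\Big\}\le2^{26}\varepsilon^{-4}\Big(1+\frac k{T_p(r)}\Big).$$

*Case $T_0\ge16/\eta$.* With $c$ from Lemma S3, let

$$G_y=\{x:c(v,y)\ge1-\eta\text{ for all }v\in B(x,2\delta)\}.$$

If $\tilde S(x,y)\le\delta$, then $x$ is within $2\delta$ of a point of $G_y$, so $c(x,y)\ge1-\eta$. At most $k/(1-\eta)^2\le(1+\varepsilon)k$ labels have this property, which proves (a).

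For each $y$ with $x\notin G_y$, choose $v_y\in B(x,2\delta)$ with $c(v_y,y)<1-\eta$. For the other labels put $v_y=x$. Then (S5) gives (S8).

*Case $T_0<16/\eta$.* Let

$$G_y=\{x:y\in C(z)\text{ for all }z\in B(x,R)\}.$$

Since $\delta<R$, the inequality $\tilde S(x,y)\le\delta$ implies $y\in C(x)$, which proves (a).

The labels outside $C(x)$ have total mass at most $h(x,\pi)$. Each label $y\in C(x)$ with $x\notin G_y$ is missed somewhere in $B(x,R)$, so it also has mass at most $h(x,\pi)$. The left side of (S8) is therefore at most $(k+1)h(x,\pi)$. Finally, $k+1\le32k/(\eta T_0)\le1/(\eta\gamma)$. ∎

*Proof of Corollary 1.* Validity was shown after (4). By Theorem 2(b) and (6) with $s=0$, we have $Q=0$ with probability at least $1-e^{-n\beta/12}$. On that event, Theorem 2(a) bounds the size. ∎

### S1.3 The explicit score

*Proof of Theorem 3.* Put $\lambda=\delta^2/\eta^2$, and regard $F_x$ as a function of the law $\mu$ of $(Z,A)$.

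*Existence.* A minimizing sequence has bounded second moments. It therefore has a weakly convergent subsequence along which the means converge. The limit is supported on the closed set $\Gamma$, and the second moment is lower semicontinuous. So a minimizer exists.

*Stability.* Let $\mu$ and $\mu'$ be minimizers at $x$ and $x'$, with means $(\bar z,w)$ and $(\bar z',w')$. Set

$$\Delta=\|\bar z-\bar z'\|^2+\lambda\|w-w'\|^2 .$$

The function $\tau\mapsto F_x((1-\tau)\mu+\tau\mu')$ is quadratic with leading coefficient $\Delta$, and its minimum on $[0,1]$ is at $0$. Hence $F_x(\mu')-F_x(\mu)\ge\Delta$. Likewise, $F_{x'}(\mu)-F_{x'}(\mu')\ge\Delta$.

For any law $\nu$, the difference $F_x(\nu)-F_{x'}(\nu)$ equals $4\langle x'-x,\mathbb E_\nu Z\rangle$ plus a term independent of $\nu$. Adding the two inequalities gives $\Delta\le2\langle x'-x,\bar z'-\bar z\rangle$. Thus

$$\lambda\|w-w'\|^2\le2\|x-x'\|\,\|\bar z-\bar z'\|-\|\bar z-\bar z'\|^2\le\|x-x'\|^2 .$$

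Taking $x'=x$ shows that $w(x)$ is unique. In general, the inequality shows that we may take $M_\delta=\delta/\sqrt\lambda=\eta$.

*Size.* Comparing $\mu$ with the point mass at $(x,\mathbf 1_{C(x)})$ gives

$$\mathbb E\|Z-x\|^2+\lambda\|w(x)\|^2\le\lambda|C(x)|. \tag{S9}$$

So at most $|C(x)|/(1-3\eta)^2$ coordinates of $w(x)$ are at least $1-3\eta$.

*Coverage.* Suppose $|C(x)|\le\eta^3r^2$. By (S9) and Markov's inequality, $\mu[\|Z-x\|\ge R]\le\eta$. Every label with $\tilde S(x,y)>2\eta$ therefore satisfies

$$\mu\big[A_y=0,\ \|Z-x\|<R\big]>\eta .$$

If $(Z,A)\in\Gamma$ and $\|Z-x\|<R$, then $A=\mathbf 1_{C(z)}$ for some $z\in B(x,R)$. In that case $\sum_y\pi(y)(1-A_y)\le h(x,\pi)$ for every $\pi$. Averaging over $\mu$ gives

$$\pi\{y:\tilde S(x,y)>2\eta\}\le h(x,\pi)/\eta .$$

Integrating over $X$ completes the proof. ∎

### S1.4 The role of the dimension

*Proof of Theorem 4(a).* Let $g_y(x)=\mathbb P[y\in C(x+v)]$. Then $\tilde S(x,y)=-\Phi^{-1}(g_y(x))$ and $\sum_yg_y(x)\le k$. By Markov's inequality, $\mathbb P[\|v\|>R]\le\sigma^2d/R^2=1/4$.

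If $\tilde S(x,y)>0$, then $g_y(x)<1/2$, and so $\mathbb P[y\notin C(x+v),\ \|v\|\le R]>1/4$. Such labels have total $\pi$-mass at most $4h(x,\pi)$. Hence $\mathbb P[\tilde S(X,Y)>0]\le4\alpha\le\beta/4$, and (6) gives $Q\le0$ with the stated probability.

On that event, put $a=\delta/\sigma=2\sqrt d/r$. Every $y\in\hat C(x)$ satisfies

$$g_y(x)\ge\Phi(-a)\ge\frac{e^{-(a+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-a^2}}7 .$$

There are at most $7ke^{4d/r^2}$ such labels. ∎

*Proof of Theorem 4(b).* Let $d'=\lfloor(d-1)/b\rfloor\ge1$. Choose a maximal $\delta/4$-separated subset of the Euclidean ball of radius $\delta/2$ in $\mathbb R^{d'}$. The balls of radius $\delta/4$ around its points cover the larger ball, so it has $m\ge2^{d'}$ points.

Let $\varphi(w)$ concatenate the points indexed by $w_1,\dots,w_b$, padded with zeros to length $d-1$. Condition (i) of Lemma S1 holds. Since $\|\varphi(w)-\varphi(w')\|\ge\frac\delta4\sqrt{D(w,w')}$, condition (ii) holds with $H=64r^2$.

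Apply Lemma S1 with $\beta_0=2\beta$ and $s=\lfloor k/b\rfloor$. The benchmark has at most $bs\le k$ labels and miscoverage at most $128\beta r^2/b\le\alpha$. Since $bs\ge k/2$, every blind-valid procedure satisfies

$$\mathbb E|\hat C(X)|\ge\beta\,bms\ge\tfrac12\beta k\,2^{d'}.\qquad∎$$
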